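# A sharp photon-count threshold for the convergence of a fast method for Poisson–Gaussian image reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2008, Benvenuto *et al* reduced the cost of the expectation-maximization algorithm for Poisson–Gaussian data by replacing a quotient of two series with one exponential. The formula was derived for large photon numbers and turned out to work for small ones. We ask for which images the resulting iteration converges, and find that it is the large photon numbers that are unsafe. Let $b_i$ be the background and $\sigma^2$ the read-out variance, and let the data satisfy $y_i>1/2-\sigma^2$. Suppose that $y_i+\sigma^2-1/2<A_*(b_i+\sigma^2)$ in every pixel, where $A_*=12.63\ldots$ Then the iterates converge to a constrained minimum of the approximate negative log-likelihood, for every positive starting point and every non-negative imaging matrix without zero rows or columns. The constant $A_*$ cannot be increased, even for deconvolution. For any normalized point spread function with values at most $1/12$, one sufficiently bright pixel destroys convergence from almost every starting point. We also construct a point spread function and a binary star for which, with correctly modelled data and a flat start, the probability of non-convergence tends to one as the exposure grows. Finally, clipping the exponent at 2 restores convergence with no upper bound on the data.

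## 1. Introduction

An image recorded by a charge-coupled device contains both photon noise and read-out noise. In the model of Snyder *et al* [13], the value $y_i$ of pixel $i$ is the sum of a Poisson variable with mean $(Hx+b)_i$ and a centred Gaussian variable with variance $\sigma^2>0$, all these variables being independent. Here $x\ge0$ is the object and $b\ge0$ is the background. We always assume that $H$ has non-negative entries and no zero row or column, and we set $h_j=\sum_iH_{i,j}$. Products and quotients of vectors are taken componentwise.

The negative log-likelihood $J(x)$ and its gradient are expressed through the functions

$$p(s;t)=\sum_{n=0}^{\infty}\frac{s^n}{n!}e^{-(n-t)^2/2\sigma^2},\qquad q(s;t)=\frac{\partial p}{\partial s}(s;t).\tag{1}$$

The expectation-maximization algorithm of [9, 13] has the form

$$x^{(k+1)}=T(x^{(k)}),\qquad T(x)=x\,r(x),\qquad r_j(x)=\frac1{h_j}\sum_iH_{i,j}\,C_i\big((Hx)_i\big),\tag{2}$$

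with $x^{(0)}>0$ and $C_i(u)=q(u+b_i;y_i)/p(u+b_i;y_i)$. We call it the *exact algorithm*. To avoid the series, Benvenuto *et al* [1, equation (44)] proposed to use instead

$$C_i(u)=\exp\left[-\frac{1+2(u+b_i-y_i)}{2(u+b_i+\sigma^2)}\right]=e^{\rho_i-1},\qquad \rho_i=\frac{a_i}{u+c_i},\tag{3}$$

where $a_i=y_i+\sigma^2-\frac12$ and $c_i=b_i+\sigma^2$. We call (2)–(3) the *fast algorithm*.

For any choice of the $C_i$, iteration (2) is a scaled gradient method for the functional

$$\Phi(x)=\sum_i\int_0^{(Hx)_i}\big(1-C_i(u)\big)\,du,\qquad\nabla\Phi=h(1-r).\tag{4}$$

For the exact algorithm, $\Phi$ equals $J$ up to a constant. For the fast one it is an approximation of $J$, and its terms are strictly convex functions of $(Hx)_i$ precisely when $a_i>0$. **We assume $a_i>0$ for all $i$ whenever the fast algorithm is considered.** Minimum points are always understood on the cone $x\ge0$.

Formula (3) was obtained in [1] from an expansion for large $y_i$. Its authors found, to their surprise, that it also performs well on faint images, and they recommended it for all photon numbers. As far as we know, nobody has asked whether the substitution affects the convergence of the iteration. It does. Define

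$$\frac1{A_*}=\max_{\rho>0}\frac1{\rho^2}\left[\rho-\frac{2e}{e-1}\big(1-e^{-\rho}\big)\right],\qquad A_*=12.63\ldots\tag{5}$$

Our main result is that the fast algorithm converges, for every $H$ and every $x^{(0)}>0$, if

$$0<y_i+\sigma^2-\tfrac12<A_*(b_i+\sigma^2)\quad\text{for all }i,\tag{6}$$

and that this is false for every larger constant. For $\sigma=10$ and $b=0$, condition (6) reads $-99.5<y_i<1163.7\ldots$ The two test images of [1] have these parameters and values between $-35.4$ and $457.0$, so both lie in the safe range.

The closest earlier results concern pure Poisson noise, where (2) is the Richardson–Lucy method. Its convergence is proved in [14], and with a background in [12]. A rate $O(1/k)$ is given in [15] and extended to regularized problems in [10]. Iusem [7] raises the multiplicative factor to a power, and obtains global convergence for exponents up to 1 and local convergence for exponents below 2. Eggermont [5] studies multiplicative methods for general convex functionals. Févotte and Idier [6] show that one can step past the minimum of a separable majorant and still decrease the functional. For Poisson–Gaussian data, convergence is stated as an open problem in [1] even for the exact algorithm. The guarantees known to us concern other methods, such as primal–dual splitting [3] and scaled gradient projection with a line search [2].

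Arguments based on the decrease of $\Phi$ cannot reach the constant $A_*$, because $\Phi$ can increase along the iterates under condition (6). We show that any such increase is repaid at the following step.

Section 2 proves convergence for a class of iterations of the form (2). Section 3 derives the threshold and proves that it is sharp. Section 4 describes two ways in which the fast algorithm fails in deconvolution, and section 5 gives a remedy. Section 6 contains some final comments. One scalar inequality is proved in the appendix.

## 2. The convergence of a class of multiplicative iterations

The function (3) is always larger than $1/e$, and this floor acts as a relaxation of the step. We therefore fix $\mu\in[0,1/e]$, set

$$\lambda=1-\mu,\qquad\omega=\frac2\lambda,\qquad\gamma=\frac1{\omega-1}=\frac{\lambda}{1+\mu},\tag{7}$$

and make the following assumption throughout this section.

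**Assumption A.** *We have $C_i=\mu+\lambda G_i$, where each $G_i:[0,\infty)\to(0,\infty)$ is continuous and non-increasing, with limit smaller than 1 at infinity. There is $\nu\in(0,\omega)$ such that all the functions $u^\nu G_i(u)$ are non-decreasing.*

Then $\Phi$ is convex and coercive on the cone. We write $g_j(x)=h_j^{-1}\sum_iH_{i,j}G_i((Hx)_i)$, so that $r=\mu+\lambda g$ and $\nabla\Phi=\lambda h(1-g)$. For positive numbers $g,f,\tau$ we define

$$F_\nu(g,f,\tau)=(1-f)(\tau-\mu-\lambda g)-\int_1^\tau\big(1-g\,\theta^{-\nu}\big)\,d\theta .$$

The first lemma compares an upper bound for $\Phi$ based at $x$ with a lower bound based at $T(x)$. The upper bound uses De Pierro's convexity argument [4]. Comparing the two at a free third point is the device used to prove co-coercivity of gradients [11, theorem 2.1.5].

**Lemma 1.** *Let $x>0$ and $x^+=T(x)$. For every vector $\tau>0$,*

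$$\Phi(x)-\Phi(x^+)\ge\lambda\sum_jh_jx_j\,F_\nu\big(g_j(x),g_j(x^+),\tau_j\big).\tag{8}$$

**Proof.** Let $u=Hx$. The number $(H(\tau x))_i$ is the average of the numbers $\tau_ju_i$ with weights $H_{i,j}x_j/u_i$. Jensen's inequality gives

$$\Phi(\tau x)-\Phi(x)\le\lambda\sum_{i,j}H_{i,j}x_j\int_1^{\tau_j}\big(1-G_i(\theta u_i)\big)d\theta\le\lambda\sum_jh_jx_j\int_1^{\tau_j}\big(1-g_j(x)\theta^{-\nu}\big)d\theta .$$

The second inequality holds because $G_i(\theta u)-\theta^{-\nu}G_i(u)$ is non-negative for $\theta\ge1$ and non-positive for $\theta\le1$. On the other hand, convexity gives

$$\Phi(\tau x)-\Phi(x^+)\ge\lambda\sum_jh_jx_j\big(1-g_j(x^+)\big)\big(\tau_j-r_j(x)\big).$$

Subtracting the first estimate from the second, we obtain (8). □

At the limiting exponent $\omega$, with $r=\mu+\lambda g$, we have

$$F_\omega(g,f,\tau)=1-f\tau-(1-f)r+\gamma g\big(1-\tau^{-1/\gamma}\big).\tag{9}$$

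For $\tau=r$ this does not depend on $f$. We use this value to define

$$\phi(g)=\lambda(1-g)+\gamma g\big[1-(\mu+\lambda g)^{-1/\gamma}\big]\quad(0<g\le1),\qquad\phi(g)=0\quad(g\ge1).\tag{10}$$

Thus $\phi$ measures the decrease that a shrinking component is certain to contribute to (8). The following lemma is proved in the appendix.

**Lemma 2.** *The function $\phi$ is non-negative, and $\phi(f)=O(|1-f|^3)$ as $f\to1$. If $0<f<1$ and $D=1-f-\phi(f)$, then $0<D<1/(1+\mu)$ and*

$$(1-\mu D)\big(1-(1+\mu)D\big)^\gamma\ge f.\tag{11}$$

**Lemma 3.** *For every compact interval $I\subset(0,\infty)$ there is $\beta>0$ with the following property. For all $g,f\in I$ one can find $\tau>0$ such that*

$$F_\nu(g,f,\tau)-\phi(g)+(\mu+\lambda g)\,\phi(f)\ge\beta(g-1)^2.\tag{12}$$

**Proof.** Put $r=\mu+\lambda g$. We take $\tau=r$ if $g\le1$, and $\tau=(g/f)^{1/\omega}$ if $g>1$. In both cases $\tau$ lies in a fixed compact subset of $(0,\infty)$. Since $\nu<\omega$, there is $\beta_1>0$ such that

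$$F_\nu(g,f,\tau)-F_\omega(g,f,\tau)=g\int_1^\tau\big(\theta^{-\nu}-\theta^{-\omega}\big)d\theta\ge\beta_1(\tau-1)^2.\tag{13}$$

If $g\le1$, then $F_\omega(g,f,\tau)=\phi(g)$ and $\tau-1=\lambda(g-1)$, so (12) follows from $\phi(f)\ge0$.

Let $g>1$. Then $\phi(g)=0$, our $\tau$ maximizes $F_\omega(g,f,\cdot)$, and the right-hand side of (13) is at least $\beta_2(g-f)^2$ for some $\beta_2>0$. If $f\ge1$, we have

$$F_\omega(g,f,\tau)\ge F_\omega(g,f,1)=\lambda(f-1)(g-1),$$

and (12) follows from $(g-1)^2\le(g-f)^2+2(f-1)(g-1)$.

If $f<1$, let $D$ be as in lemma 2 and put $\tau_0=(1-(1+\mu)D)^{-\gamma}$. By (9) and (11),

$$F_\omega(g,f,\tau)+r\phi(f)\ge F_\omega(g,f,\tau_0)+r\phi(f)=1-f\tau_0-rD+\lambda gD=1-\mu D-f\tau_0\ge0 .$$

Since $g-f>g-1$, we obtain (12) again. □

**Proposition 1.** *Under assumption A, for every $x^{(0)}>0$ the iterates (2) converge to a minimum point of $\Phi$, and $\Phi(x^{(k)})-\min\Phi=o(1/k)$.*

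**Proof.** The factors $r_j$ are bounded by $\max_iC_i(0)$. If $x_j$ is large enough, then $C_i((Hx)_i)\le1$ for every $i$ with $H_{i,j}>0$, and so $r_j(x)\le1$. Hence the iterates are bounded, and all the numbers $g_j^{(k)}=g_j(x^{(k)})$ lie in a compact interval $I\subset(0,\infty)$. Below, $K$ denotes constants independent of $k$.

Write $\Phi_k=\Phi(x^{(k)})$ and $r^{(k)}=r(x^{(k)})$, and define

$$L_k=\Phi_k-\lambda\sum_jh_jx_j^{(k)}\phi\big(g_j^{(k)}\big),\qquad v_k=\sum_jh_jx_j^{(k)}\big(r_j^{(k)}-1\big)^2 .$$

Since $x^{(k+1)}=x^{(k)}r^{(k)}$, lemmas 1 and 3 give the first of the inequalities

$$L_k-L_{k+1}\ge\frac\beta\lambda\,v_k,\qquad L_k\le\Phi_k\le L_k+Kv_k,\tag{14}$$

and lemma 2 gives the others. The sequence $L_k$ is bounded, so $\sum_kv_k<\infty$. Therefore $L_k$ and $\Phi_k$ have a common limit $\Phi_\infty$, and $\Phi_k\ge L_k\ge\Phi_\infty$.

Let $x^*$ be a cluster point of the iterates, so that $\Phi(x^*)=\Phi_\infty$. As in the Poisson case [14], we consider the divergence

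$$d_k=\sum_jh_j\left[x_j^*\ln\frac{x_j^*}{x_j^{(k)}}+x_j^{(k)}-x_j^*\right].$$

A direct computation shows that

$$d_{k+1}-d_k=\nabla\Phi(x^{(k)})\cdot\big(x^*-x^{(k)}\big)+\sum_jh_jx_j^*\big(r_j^{(k)}-1-\ln r_j^{(k)}\big).$$

There is $\bar d>0$ such that $d_k\le\bar d$ implies $x^*\le2x^{(k)}$. For such $k$ the last sum is at most $Kv_k$, and convexity yields

$$d_{k+1}\le d_k-(\Phi_k-\Phi_\infty)+Kv_k.\tag{15}$$

Given $d\in(0,\bar d]$, we can choose $k_0$ with $d_{k_0}+K\sum_{k\ge k_0}v_k\le d$. By (15) and induction, $d_k\le d$ for all $k\ge k_0$. Thus $d_k\to0$ and $x^{(k)}\to x^*$.

The limit is identified as in [1, proposition 4]. If $x_j^*>0$, then $r_j(x^*)=1$. If $x_j^*=0$, then $r_j(x^*)\le1$, since otherwise the positive sequence $x_j^{(k)}$ would eventually increase. These are the Karush–Kuhn–Tucker (KKT) conditions, so $x^*$ is a minimum point.

Finally, (15) shows that $\sum_k(\Phi_k-\Phi_\infty)<\infty$. The sequence $L_k-\Phi_\infty$ is then summable and non-increasing, and hence is $o(1/k)$. By (14), $\Phi_k-\Phi_\infty\le K(L_k-\Phi_\infty)$. □

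**Remark.** The exact algorithm satisfies assumption A with $\mu=0$ and $\nu=1$, for arbitrary real data. Indeed, $q/p=\partial_s\ln p$ is decreasing in $s$ by [1, lemma 2]. Its limit is zero, because $p(s;t)=O(e^{\epsilon s})$ for every $\epsilon>0$. Moreover, $sq/p$ is the mean of the distribution on the integers proportional to the terms of (1), and its derivative with respect to $\ln s$ is the variance. Hence $sq/p$ is non-decreasing, and so is $(s-b_i)q/p$ for $s\ge b_i$. The exact algorithm therefore always converges, and the failures described below are caused by the approximation alone.

## 3. The threshold for the fast algorithm

In sections 3–5 we take $\mu=1/e$, so that $\omega=2e/(e-1)=3.163\ldots$ For the functions (3) we have $G_i=(e^{\rho_i}-1)/(e-1)$, and

$$E_i(u):=-\frac{uG_i'(u)}{G_i(u)}=\frac{\rho_i}{1-e^{-\rho_i}}\,\frac u{u+c_i}=\frac{\rho_i\,(1-\rho_ic_i/a_i)}{1-e^{-\rho_i}}.\tag{16}$$

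**Proposition 2.** *If condition (6) holds, then for every $H$ and every $x^{(0)}>0$ the fast algorithm converges to a minimum point of $\Phi$, and $\Phi(x^{(k)})-\min\Phi=o(1/k)$.*

**Proof.** By (16), the inequality $E_i<\omega$ is equivalent to

$$\frac{c_i}{a_i}>\frac{\rho_i-\omega(1-e^{-\rho_i})}{\rho_i^2},$$

which holds by (5) and (6). The function $E_i$ is continuous on $[0,\infty)$ and tends to 1 at infinity. Thus $\nu=\max_i\sup_uE_i(u)$ is smaller than $\omega$, assumption A holds, and proposition 1 applies. □

To prove sharpness we need a criterion for non-convergence. The passage from an unstable eigenvalue to a null set of starting points is standard (see, for instance, [8]). We include it because $T$ need not be invertible.

**Lemma 4.** *Consider the fast algorithm. Suppose that, at a minimum point $x^*$ of $\Phi$, the vector $u=Hx^*$ satisfies*

$$\sum_iu_i\,G_i(u_i)\,E_i(u_i)>\omega\sum_iu_i.\tag{17}$$

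*Then the starting points $x^{(0)}>0$ from which the iterates converge form a set of Lebesgue measure zero.*

**Proof.** The minimum points form a compact set. Since each $C_i$ is strictly decreasing, they all have the same image $u$, which is non-zero by (17). The limit of a convergent sequence of iterates satisfies the KKT conditions, as in the proof of proposition 1, so it is one of these points.

At a minimum point $z$, the Jacobian of $T$ is

$$T'(z)=\operatorname{diag}(r(z))-B,\qquad B=\operatorname{diag}(z/h)\,H^T\operatorname{diag}\big(|C_i'(u_i)|\big)H .$$

The space of vectors vanishing outside the support of $z$ is invariant. On it, $T'(z)=I-B$, and $B$ is self-adjoint for the scalar product with weights $h_j/z_j$. The Rayleigh quotient of $B$ at $z$ is $\sum_iu_i^2|C_i'(u_i)|/\sum_iu_i$. Since $u_i|C_i'|=\lambda G_iE_i$, it exceeds 2 by (17). Hence $T'(z)$ has an eigenvalue smaller than $-1$.

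Split the whole space as $V_1\oplus V_2$, where $V_2\neq\{0\}$ is the spectral subspace of the eigenvalues of modulus larger than 1 and $V_1$ is that of the others. There are constants $1<\alpha_1<\alpha_2$ and norms on these spaces for which $T'(z)$ multiplies lengths by at most $\alpha_1$ on $V_1$ and by at least $\alpha_2$ on $V_2$. We use the maximum of the two norms. On a small closed ball $U_z$ about $z$, the map $T-T'(z)$ has Lipschitz constant smaller than $(\alpha_2-\alpha_1)/2$.

Suppose that the difference of two points of $U_z$ has a $V_2$-component at least as long as its $V_1$-component. Then the difference of their images has the same property, and is at least $(\alpha_1+\alpha_2)/2>1$ times as long. It follows that the closed set $W_z$ of points whose iterates never leave $U_z$ meets each translate of $V_2$ at most once. By Fubini's theorem, $W_z$ is a null set.

Finitely many of the open balls cover the minimum points, and every convergent sequence of iterates enters one of the corresponding sets $W_z$. The map $T$ is analytic on a connected neighbourhood of the cone, and $\det T'(0)=\prod_jr_j(0)\ne0$. It is therefore a local diffeomorphism outside a null set, and preimages of null sets are null. Taking all iterated preimages of the $W_z$ completes the proof. □

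**Proposition 3.** *Let $A>A_*$, and let the background be constant, so that $c_i=c$. There are a circulant matrix $H$ and an image with $0<a_i\le Ac$ for which the fast algorithm fails to converge from almost every starting point. The same happens for the constant image $a_i=Ac$ and a suitable rectangular matrix.*

**Proof.** Let $G$ and $E$ be the functions corresponding to $a_i=Ac$. By (5) there is $\rho_0>0$ with

$$\frac{\rho_0(1-\rho_0/A)}{1-e^{-\rho_0}}>\omega .$$

Clearly $\rho_0<A$. Also $\rho_0>1$, because $\rho/(1-e^{-\rho})$ is increasing and equals $\omega/2$ at $\rho=1$. After a small change of $\rho_0$, the number $\kappa=(e-1)/(e^{\rho_0}-1)\in(0,1)$ is rational. At $u_0=c(A/\rho_0-1)$ we have $\kappa G(u_0)=1$ and $E(u_0)>\omega$.

Choose $n$ such that $\kappa n$ is an integer, and let $H$ be the $n\times n$ matrix with all entries $1/n$. Put $a_i=Ac$ in $\kappa n$ pixels and $a_i=\epsilon$ in the others, and let $G_\epsilon$ be the function corresponding to $a_i=\epsilon$. At a minimum point, all the $u_i$ equal the solution $u$ of

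$$\kappa G(u)+(1-\kappa)G_\epsilon(u)=1.$$

As $\epsilon\to0$, the function $G_\epsilon$ tends to zero uniformly, so $u\to u_0$ and $\kappa G(u)E(u)\to E(u_0)$. Thus (17) holds for small $\epsilon$.

For the second statement, take a matrix with one column, having $N$ entries equal to 1 and one entry equal to $N'=N(1-\kappa)/\kappa$. The minimum point solves $\kappa G(x)+(1-\kappa)G(N'x)=1$. Hence $x\ge u_0$, and $x\to u_0$ as $N\to\infty$. The quotient of the two sums in (17) is at least $\kappa G(x)E(x)$, which exceeds $\omega$ for large $N$. □

The second example shows that raising the lower bound in (6) would not improve the constant.

**Remark.** The functional $\Phi$ can increase even under condition (6). Consider the scalar map of the first example in the limiting case $A=A_*$, $\epsilon=0$, with $\rho_0$ a maximum point in (5). It is $u\mapsto ur$, with $r=\mu+\lambda g$ and $g=\kappa G(u)$. Now $E$ attains its maximum $\omega$ at $u_0$, so $E(u)=\omega+O((u-u_0)^2)$. With $\delta=1-g$, the decrease of $\Phi$ in one step is a positive multiple of

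$$\int_1^r\big(\kappa G(\theta u)-1\big)d\theta=\int_1^r\big(g\theta^{-\omega}-1\big)d\theta+O(\delta^4)=\frac{\lambda\mu}3\,\delta^3+O(\delta^4).$$

This is negative for small $\delta<0$. By continuity, the increase persists for $A$ slightly below $A_*$, a nearby rational $\kappa$ and small $\epsilon>0$.

## 4. Application to image deconvolution

The boundary-corrected and simultaneous multiple-image algorithms of [1, equations (38) and (40)] have the form (2), with a rectangular or stacked matrix. Proposition 2 therefore applies to them. In this section we show that failure occurs for much more general point spread functions (PSFs) than that of proposition 3, and also for data that follow the noise model.

### 4.1. A single bright pixel

A cosmic ray or a defect of the detector can produce a very large value in one pixel. The hypothesis of the next result holds, in every pixel, for periodic convolution with any normalized PSF whose values do not exceed $1/12$.

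**Proposition 4.** *Suppose that $H_{1,j}\le h_j/12$ for all $j$. Fix $b$, $\sigma$ and the data in the pixels $i\ne1$, with $a_i>0$. If $y_1$ is sufficiently large, the fast algorithm fails to converge from almost every starting point.*

**Proof.** Let $x^*$ be a minimum point, $u=Hx^*$ and $U=\sum_iu_i$. The hypothesis gives $U\ge12u_1$. The KKT conditions give $g_j(x^*)\le1$ and $\sum_iu_iG_i(u_i)=U$.

Choosing $j$ with $H_{1,j}>0$, we find $G_1(u_1)\le h_j/H_{1,j}$. Hence $\rho_1$ stays bounded as $y_1\to\infty$, and so $u_1\to\infty$. For $i\neq1$, the function $uG_i(u)$ is bounded. Consequently $u_1G_1(u_1)/U\to1$.

It follows that $\liminf G_1(u_1)\ge12$, that is, $\liminf\rho_1\ge\ln(12e-11)>3.07$. By (16),

$$\liminf E_1(u_1)\ge\frac{3.07}{1-e^{-3.07}}>3.2>\omega .$$

Thus (17) holds for large $y_1$. □

### 4.2. A bright binary star

We now take a PSF with a one-pixel core and a flat halo. On a periodic grid of $n$ pixels, it gives the symmetric positive definite convolution matrix

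$$(Hx)_i=\varepsilon x_i+\frac{1-\varepsilon}n\sum_jx_j.\tag{18}$$

The mechanism of failure is as follows. While one star is greatly overestimated, its halo makes the other star shrink by a factor close to $e$ at each step. The second star eventually becomes too faint, and the exponential in (3) then makes it overshoot. The two stars can exchange roles for ever.

We first describe one star by a scalar map. For a large real number $m$, set

$$\varepsilon=\frac{e^{-m}}{m-1},\qquad\Gamma(w)=w+1-\ln\big(1+\varepsilon\exp(e^w)\big).$$

Then $\Gamma'(\ln m)=0$ and $\Gamma(\ln m)=1+\ln(m-1)$. For $w\le2+\ln m$ we have $\Gamma'=O(m)$ and $\Gamma''=O(m^2)$. The quantity

$$P=2+\ln m-\Gamma(\Gamma(\ln m))=(e-1)m+O(\ln m)$$

is continuous in $m$, so it is an even integer for arbitrarily large values of $m$. We consider only these values.

Define the levels $\bar w_l=\ln m-l$ for integers $l\ge0$, and $\bar w_{-1}=1+\ln(m-1)$. Thus $\Gamma(\bar w_0)=\bar w_{-1}$ and $\Gamma(\bar w_{-1})=\bar w_{P-2}$. We call *counter* a sequence of integers $l_k\ge-1$ such that $l_{k+1}=l_k-1$ if $l_k\ge0$, and $l_{k+1}=P-2$ if $l_k=-1$.

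**Lemma 5.** *Let $m$ be sufficiently large, and let $l_k$ be a counter with $0\le l_0\le2P$. Suppose that a finite or infinite sequence $w_k$ satisfies $|w_0-\bar w_{l_0}|\le m^{-5}$ and $|w_{k+1}-\Gamma(w_k)|\le m^{-6}$. Then $|w_k-\bar w_{l_k}|\le m^{-4}$ for all $k$.*

**Proof.** Suppose that the bound holds up to index $k$. If $l_k\ge1$, then $e^{w_k}\le m/2$ and $|\Gamma(w_k)-w_k-1|\le e^{-m/2}$, so the error grows by at most $2m^{-6}$. If $l_k=0$, then, because $\Gamma'(\bar w_0)=0$, the next error is at most $m^{-6}+O(m^2)m^{-8}=O(m^{-6})$, and the one after it is $O(m^{-5})$.

A run of indices with $l_k\ge1$ has length at most $2P=O(m)$. The error therefore remains $O(m^{-5})$, with an absolute constant, and this is less than $m^{-4}$ for large $m$. □

**Proposition 5.** *Let $b=0$, and fix $\sigma>0$ and $M>0$. There are a matrix of the form (18) and an object $\xi>0$, consisting of two stars on a uniform sky, with the following property. Draw $y$ from the Poisson–Gaussian model with object $\Lambda\xi$, and start the fast algorithm from the constant image with the same total flux as $y$. With probability tending to 1 as $\Lambda\to\infty$, the iterates do not converge, and*

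$$\sum_jx_j^{(k)}\ge M\sum_j\Lambda\xi_j\qquad\text{for every }k\ge1.\tag{19}$$

**Proof.** We choose first $m$ large and then $n$ large. Constants in $O_m(\cdot)$ depend only on $m$, and $o(1)$ refers to $n\to\infty$.

*The object.* The derivative of $\alpha-\ln\alpha$ tends to 1 at infinity. We can therefore choose $\alpha_1,\alpha_2=\varepsilon n/4+O_m(1)$ so that the numbers

$$N_j=\alpha_j-\ln\alpha_j+\ln(m\varepsilon^2)-1,\qquad j=1,2,$$

are integers with $N_2=N_1+P/2$. Give the remaining $\alpha_i$ a common value such that $\sum_i\alpha_i=n$. This value is $1-\varepsilon/2+o(1)$. The object $\xi=H^{-1}\alpha$ has components $(\alpha_i-1+\varepsilon)/\varepsilon>0$ and total flux $n$.

The iteration keeps its form when $x$, $a$ and $c$ are all divided by $\Lambda$. After this scaling, $(a,c,x^{(0)})$ tends in probability to $(\alpha,0,\mathbf 1)$. It is therefore enough to prove the assertions for all triples with $c\ge0$ in some neighbourhood of this point. We may assume that

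$$c\le1,\qquad\tfrac29\varepsilon n\le a_1,a_2\le\varepsilon n,\qquad0<a_i\le1\quad(i\ge3).$$

For $j=1,2$, put $w_j=\ln(a_j/(\varepsilon x_j))$. From (18), with $\varepsilon\le1/10$, we obtain

$$\rho_j\le e^{w_j}\quad(j=1,2),\qquad\rho_i\le5e^{\min(w_1,w_2)}\quad(i\ge3).\tag{20}$$

*The initial steps.* Take first $(a,c,x^{(0)})=(\alpha,0,\mathbf 1)$. At the first step $\rho_i=\alpha_i$. Hence $x_j^{(1)}=\varepsilon e^{\alpha_j-1}(1+o(1))$ for $j=1,2$, which means that

$$w_j^{(1)}=\ln m-N_j+o(1).$$

The total flux of $x^{(1)}$ is $\sum_ie^{\alpha_i-1}\le(2/\varepsilon)(x_1^{(1)}+x_2^{(1)})$.

By (20), at every step and for every $i$,

$$0\le1+\ln r_i\le5e^{\max(w_1,w_2)}.\tag{21}$$

In particular, $w_1$ and $w_2$ increase by at most 1 per step. Let $k_0=N_1-P+1$. For $1\le k\le k_0$ we then have $w_j^{(k)}\le\ln m-P-(k_0-k)+o(1)$. The sum of the right-hand sides of (21) over $1\le k<k_0$ is thus at most $e^{-m}$. So $x^{(k_0)}$ equals $e^{1-k_0}x^{(1)}$ up to componentwise factors between 1 and $\exp(e^{-m})$. We conclude that

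$$\begin{gathered}\big|w_1^{(k_0)}-\bar w_P\big|<m^{-5},\qquad\big|w_2^{(k_0)}-\bar w_{3P/2}\big|<m^{-5},\\ \sum_{i\ge3}x_i^{(k_0)}<\frac3\varepsilon\big(x_1^{(k_0)}+x_2^{(k_0)}\big),\qquad w_1^{(k)}<-\frac m2\quad(1\le k\le k_0).\end{gathered}\tag{22}$$

These inequalities are strict and involve finitely many steps. By continuity, they hold in a neighbourhood of $(\alpha,0,\mathbf1)$.

*The oscillation.* Start two counters at time $k_0$ from the values $P$ and $3P/2$. We prove by induction that, for $k\ge k_0$, each $w_j^{(k)}$ is within $m^{-4}$ of the level given by its counter, and that $x_i^{(k)}\le x_i^{(k_0)}$ for $i\ge3$.

Assume this up to time $k$. The counters differ by $P/2$ modulo $P$, so one of them is at least $P/2-1$. Since $(e-1)/2>1/2$, it follows that

$$\min\big(w_1^{(k)},w_2^{(k)}\big)\le-m/2.\tag{23}$$

Both $w_j^{(k)}$ lie in $[-2P,2+\ln m]$. Hence $x_1^{(k)}/n$ and $x_2^{(k)}/n$ are bounded above and below by positive constants depending only on $m$. By (22), the mean of $x^{(k)}$ is $O_m(1)$. Using also (20) and (23), we find at time $k$

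$$\rho_j=e^{w_j}+O_m(1/n)\quad(j=1,2),\qquad\frac1n\sum_ie^{\rho_i}=1+O(e^{-m/2})+O_m(1/n).$$

Now $e\,r_j=\varepsilon e^{\rho_j}+(1-\varepsilon)n^{-1}\sum_ie^{\rho_i}$. Up to errors $O(e^{-m/2})+O_m(1/n)$, this equals $1+\varepsilon\exp(e^{w_j})$ for $j=1,2$, and equals 1 for $j\ge3$. For $m$ and then $n$ large, the sky components therefore decrease, and

$$\big|w_j^{(k+1)}-\Gamma(w_j^{(k)})\big|\le m^{-6},\qquad j=1,2.$$

Lemma 5 completes the induction.

In every period, $w_1^{(k)}$ comes within $m^{-4}$ of both $\ln m$ and $\ln m-1$, so the iterates do not converge. By (22) and (23), for each $k\ge1$ one of the two stars has flux at least $\frac29ne^{m/2}$. This gives (19) when $m$ is large. □

**Remark.** By (19), early stopping does not help in this example. There is no conflict with the expansion in [1], which assumes that model and data differ by $O(\sqrt{y_i})$. The iterates never reach that region.

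## 5. A safe implementation

Equation (16) shows that $E_i$ can exceed $\omega$ only where $\rho_i$ is large. This suggests clipping the exponent in (3) at 2:

$$\hat C_i(u)=\exp\left(\min\left\{2,\ \frac{y_i-b_i-u-\frac12}{u+b_i+\sigma^2}\right\}\right).\tag{24}$$

The extra cost is one comparison per pixel. Let $\hat\Phi$ be the functional (4) built from $\hat C_i$, and let $\Phi$ still denote that of the fast algorithm.

**Proposition 6.** *Suppose that $y_i>\frac12-\sigma^2$ for all $i$. For every $H$ and every $x^{(0)}>0$, iteration (2) with the functions (24) converges to a minimum point of $\hat\Phi$, and $\hat\Phi(x^{(k)})-\min\hat\Phi=o(1/k)$. If $\Phi$ has a minimum point at which $\rho_i<3$ for all $i$, then the limit also minimizes $\Phi$.*

**Proof.** Here $G_i=(e^{\min(\rho_i,3)}-1)/(e-1)$. This function is constant where $\rho_i>3$. Elsewhere, (16) gives

$$E_i\le\frac3{1-e^{-3}}=3.157\ldots<\omega.$$

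Hence assumption A holds, and proposition 1 proves the first statement.

Let $x^*$ minimize $\Phi$, with all $\rho_i<3$. The two functionals have the same gradient at $x^*$, so $x^*$ also minimizes $\hat\Phi$. The $i$th term of $\hat\Phi$ is a convex function of $(Hx)_i$, strictly convex near $(Hx^*)_i$. Every minimum point $x$ of $\hat\Phi$ therefore satisfies $Hx=Hx^*$, and so $\Phi(x)=\Phi(x^*)$. □

The condition $\rho_i<3$ is mild. With $s_i=(Hx+b)_i$, it can fail only if the normalized residual $(y_i-s_i)/\sqrt{s_i+\sigma^2}$ exceeds $2\sigma$. For $\sigma=10$ this means a residual of more than twenty standard deviations.

## 6. Concluding remarks

The exact algorithm converges for all data. Its high-count approximation converges for every imaging matrix when the counts lie in the range (6), and the constant in that range is optimal. Since clipping removes the upper bound at almost no cost, (24) should be preferred to (3) for images containing bright sources.

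We have not decided the case of equality $a_i=A_*c_i$. We have also not treated data with $a_i\le0$, for which $\Phi$ may be non-convex, or the ordered-subsets variant in [1]. The example of proposition 5 requires a very weak core and a very large grid, so it does not tell us how often such oscillations occur with realistic PSFs.

## Appendix

We prove lemma 2 for $0\le\mu\le1/e$. If $\mu=0$, then $\gamma=1$, $\phi=0$ and $D=1-f$, and (11) is an equality. Assume from now on that $\mu>0$.

We use the variable $\delta=1-f\in[0,1)$, denote derivatives with respect to $\delta$ by primes, and put $r=1-\lambda\delta$. From (10),

$$\phi=\lambda\delta-\gamma f\big(r^{-1/\gamma}-1\big),\qquad D=\delta-\phi=\mu\delta+\gamma f\big(r^{-1/\gamma}-1\big).$$

In particular, $D>0$ for $\delta>0$. Differentiating $\phi$ and eliminating $r^{-1/\gamma}$, we obtain

$$rf\phi'=\lambda\mu\delta^2+\mu(1-2\delta)\phi,\tag{A.1}$$

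or, equivalently,

$$f\phi'+\phi=\frac{\lambda\mu\delta^2+(1+\mu)f\phi}{r}.\tag{A.2}$$

Since $\phi$ vanishes at $\delta=0$, equation (A.1) shows that $\phi=O(\delta^3)$. The function $\lambda\mu\delta^3/3$ is a subsolution of the linear equation (A.1) with the same initial value, because

$$rf\le1-\delta\le1+\tfrac13\mu\delta(1-2\delta).$$

Therefore

$$\phi\ge\tfrac13\lambda\mu\delta^3\ge0,\qquad D\le\delta.\tag{A.3}$$

Let $[0,\delta_0)$ be the largest subinterval of $[0,1)$, starting at 0, on which $D<1/(1+\mu)$. On this interval define

$$\Delta=\ln(1-\mu D)+\gamma\ln\big(1-(1+\mu)D\big)-\ln f.$$

Then $\Delta(0)=0$ and $\Delta'=1/f-D'/Q$, where

$$Q=\frac{(1-\mu D)(1-(1+\mu)D)}{1-2\mu D}=1-D-\frac{\lambda\mu D^2}{1-2\mu D}>0.$$

Using $D'=1-\phi'$ and $1-D-f=\phi$, we find

$$fQ\Delta'=f\phi'+\phi-\frac{\lambda\mu D^2}{1-2\mu D}.$$

For $\delta>0$ write $\phi=\eta\delta$, so that $D=(1-\eta)\delta$ and $\lambda\mu\delta^2/3\le\eta<1$. We insert (A.2) and multiply by $r(1-2\mu D)/(\lambda\mu\delta^2)$. This shows that $\Delta'$ has the sign of $S_1+S_2$, where

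$$S_1=1-2\mu D-(1-\eta)^2r,\qquad S_2=\frac{(1+\mu)f(1-2\mu D)\,\phi}{\lambda\mu\delta^2}.$$

For the first term, we use $\eta(2-\eta)\ge2\eta(1-\eta)$ and $2-\lambda\delta\ge1+\mu$:

$$\begin{aligned}S_1&=\eta(2-\eta)-(1-\eta)\,\delta\,(3\mu-1+\lambda\eta)\\&\ge(1-\eta)\big[\eta(2-\lambda\delta)-(3\mu-1)\delta\big]\\&\ge(1-\eta)\,\delta\left[\tfrac13(1+\mu)\lambda\mu\,\delta-(3\mu-1)\right].\end{aligned}$$

For the second, we use (A.3) and $1-2\mu D\ge1-2\mu\ge\lambda\mu$, which holds for $\mu\le1/e$:

$$S_2\ge\tfrac13(1+\mu)\lambda\mu\,\delta(1-\delta)\ge(1-\eta)\,\delta\cdot\tfrac13(1+\mu)\lambda\mu\,(1-\delta).$$

Adding the two bounds, we get

$$S_1+S_2\ge\tfrac13(1-\eta)\,\delta\,\big(3-8\mu-\mu^3\big)>0,$$

because $8/e+1/e^3=2.992\ldots<3$.

Thus $\Delta\ge0$ on $[0,\delta_0)$. If $\delta_0$ were smaller than 1, then $D$ would tend to $1/(1+\mu)$ and $\Delta$ to $-\infty$ as $\delta\to\delta_0$, which is impossible. Hence $\delta_0=1$, and $\Delta\ge0$ is inequality (11). □
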